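# A Tight Superpolynomial Lower Bound for Safe Learning in Remote Patient Monitoring with Heterogeneous Patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Remote Patient Monitoring (RPM) service moves a patient to intensive monitoring when their health falls to a threshold. Tamizholi et al. showed that, for identical patients and suitable priors, the best threshold can be learned safely: with probability $1-\delta$, no lower threshold is ever deployed. We determine the cost of this guarantee when each patient has their own hidden improvement probability under ordinary monitoring. We assume that the normalized costs and the intensive improvement probability $\lambda_i$ are common and known. There are $H$ health levels, and the best threshold beats the others by $\varepsilon$. Without safety, $O(H\varepsilon^{-2}\log(H/\delta))$ patients suffice. With safety, for $\lambda_i=1/2$, large $H$ and $\varepsilon\le H^{-3}$, the worst case over costs, discount factors and populations is $\varepsilon^{-\Theta(H^{1/4})}\log(1/\delta)$ patients. At $\varepsilon=H^{-3}$, this worst case is polynomial in $H$ for fixed $\lambda_i>1/2$ and exponential for fixed $\lambda_i<1/2$.

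## I. Introduction

An RPM service must decide when closer observation of a patient is worth its burden. Chandak et al. [2] modeled this choice as a controlled birth–death chain with an absorbing critical state, and gave conditions under which a threshold policy is optimal.

Tamizholi et al. [1] studied how to learn the threshold while the service is running. Their algorithm converges almost surely and, with high probability, never deploys a threshold below the optimal one. These guarantees assume a margin, a known range for the optimum, conservative priors and a monotonicity property. They also assume that all patients follow the same dynamics. Robustness to real-world variability is left as a next step.

We show that one simple form of variability makes this notion of safety very expensive for every algorithm. Suppose each patient has their own hidden improvement probability under ordinary monitoring. An unconstrained learner can still try every threshold and compare average costs. A safe learner must instead predict the cost of a low threshold from patients served at a high one.

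When $\lambda_i=1/2$, $H$ is large and the margin is $\varepsilon\le H^{-3}$, this prediction can require $\varepsilon^{-cH^{1/4}}$ patients (Theorem 1). When $\lambda_i$ and the costs are known, a safe algorithm matches the order of this exponent (Theorem 2). Removing either safety or heterogeneity restores a polynomial bound (Proposition 1). We also show that $\lambda_i=1/2$ separates a polynomial regime from an exponential one (Theorems 2 and 3).

In tabular constrained Markov decision processes with a known safe baseline, safe exploration is known to cost little [3], [4]. Safe best-arm identification with linear responses has inverse-square gap complexity [5]. Hidden types can make learning exponentially hard even without safety [6], whereas our unconstrained problem is easy. Hu and Wager [7] found nonparametric rates for off-policy evaluation with hidden states, assuming an overlap between policies that is absent here. We know of no earlier rates for safe threshold learning with hidden patient types.

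Our tools have clear precedents. Bounding the information available before the first possibly unsafe action is the principle of [8]. Moment matching, together with unbiased estimation of an approximating polynomial, comes from functional estimation [9], [10]. Related methods are used for populations of Bernoulli parameters [11], and complex analysis is used for such problems in [12], [13]. Our contributions are the hard populations, the analysis of the RPM value function, and the resulting $H^{1/4}$ law.

## II. The Remote Patient Monitoring Model

### A. Markov Decision Process

We use the dynamics of [1]. The health state lies in $\{0,\dots,H\}$, with $H\ge2$, and $0$ is critical and absorbing. In each period the state moves up or down by one, and an upward move at $H$ leaves it at $H$.

Intensive monitoring costs $C_i$ and gives upward probability $\lambda_i\in(0,1)$. We write $\mu_i=1-\lambda_i$. Ordinary monitoring costs $C_o$ and gives upward probability $x$. Absorption, at time $T$, costs $C_c$. Costs are discounted by $\gamma\in(0,1)$.

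Our change to the model is that $x$, called $\lambda_o$ in [1], is specific to the patient.

**Assumption 1.**

a) Each patient has a *type* $(s,x)\in\{1,\dots,H\}\times[0,\lambda_i]$, where $s$ is the observed entry state and $x$ is hidden. Types are drawn independently from an unknown *population* $G$.

b) The parameters $H,\gamma,\lambda_i$ and $0\le C_o\le C_i\le C_c$ are known. Costs are scaled so that $C_c\le1$ and $C_i\le1-\gamma$.

Under this scaling, the discounted cost of every trajectory lies in $[0,1]$.

### B. Optimal Monitoring Control

Threshold $h$ prescribes intensive monitoring exactly in states $1,\dots,h$. Let $V_h(s,x)$ be its expected discounted cost for type $(s,x)$, and let
$$J_G(h)=\int V_h\,dG .$$

As in [1], the service seeks one threshold for all patients. We consider populations for which $J_G$ has a unique minimizer $h^\star$ on $\{0,\dots,H-1\}$. Leaving out $H$ corresponds to the condition $h^\star\le h_{\rm high}\le H-1$ in [1], and makes threshold $H-1$ safe from the start. The *margin* of $G$ is the minimum of $J_G(h)-J_G(h^\star)$ over the other thresholds in this range.

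## III. Learning the Unknown Population

A learner assigns a threshold $\tilde h_k\in\{0,\dots,H\}$ to patient $k$. It may use randomization and the complete trajectories of all earlier patients. It is **$\delta$-safe** if, for every population,
$$\mathbb P(\tilde h_k\ge h^\star\text{ for all }k)\ge1-\delta .$$
This is the guarantee in [1, Theorem 3].

Let $N(\varepsilon,\delta)$ be the least $n$ such that some $\delta$-safe learner satisfies
$$\mathbb P(\tilde h_k=h^\star\text{ for all }k>n)\ge1-\delta$$
for every population of margin at least $\varepsilon$. Throughout, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. The letters $c,C$ denote positive absolute constants whose values may change.

### A. The Cost of Safety

**Theorem 1.** *Let $\lambda_i=1/2$, $\gamma=1-10^{-4}H^{-2}$, $C_o=0$, $C_i=(1-\gamma)/2$ and $C_c=1$. For all sufficiently large $H$ and all $\varepsilon\le H^{-3}$,*
$$N(\varepsilon,\delta)\ \ge\ \varepsilon^{-cH^{1/4}}\log(1/\delta).$$
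*This holds even if the learner is told that $G$ is one of two given populations, both of margin at least $\varepsilon$, and must be safe only on those two.*

*Proof.* See Appendix II.

The last statement shows that knowing the margin does not help. Neither does any prior information that is valid for both populations.

The exponent has the following intuition. At threshold $H-1$, a patient entering at $H$ supplies about $H$ ordinary transitions, which resolve $x$ to within $H^{-1/2}$. The cost of a low threshold varies on the finer scale $1/H$ near the endpoint $x=1/2$. Near an endpoint, polynomials of degree $d$ resolve a fraction $d^{-2}$ of an interval. The learner therefore needs about $H^{1/4}$ moments for each digit of accuracy, and each further moment multiplies the number of patients by a constant.

### B. A Matching Algorithm

Algorithm 1 stays at threshold $H-1$ until it can identify $h^\star$. It approximates each $V_h(s,\cdot)$ by a polynomial and estimates that polynomial from the transitions observed at state $H$. It does not need to know $\varepsilon$. The statistics $Y_h$ and phase lengths $n_j$ are specified in Appendix III.

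> **Algorithm 1: Safe learning by polynomial extrapolation**
>
> For phase $j=1,2,\dots$:
> 1. **Data collection.** Serve $n_j$ new patients at threshold $H-1$.
> 2. **Estimation.** For each $h<H$, let $\hat J(h)$ be the median of means of their statistics $Y_h$.
> 3. **Control.** If some $h$ satisfies $\hat J(h)+2^{1-j}<\hat J(h')$ for all $h'\ne h$, deploy $h$ for all later patients.

**Theorem 2.** *Let $H\ge34$ and $1/2\le\lambda_i<1$, and set $\chi=H^{1/4}e^{-H(\lambda_i-1/2)/8}$. For all costs and discount factors satisfying Assumption 1, Algorithm 1 is $\delta$-safe and gives*
$$N(\varepsilon,\delta)\le C\,H\varepsilon^{-2}\,(H/\varepsilon)^{C\chi}\,\log\frac{H}{\varepsilon\delta}.$$
*In particular, if $\lambda_i=1/2$ and $\varepsilon\le H^{-3}$, then $N(\varepsilon,\delta)\le\varepsilon^{-CH^{1/4}}\log(1/\delta)$.*

*Proof.* See Appendix III.

For $\lambda_i<1/2$ there is a more elementary obstacle: patients may almost never reach the one state where ordinary monitoring is known to be safe.

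**Theorem 3.** *Fix $\lambda_i<1/2$. There is a constant $C'$, depending only on $\lambda_i$, such that under Assumption 1*
$$N(\varepsilon,\delta)\le H(\mu_i/\lambda_i)^H\varepsilon^{-C'}\log(H/\delta).$$
*For every $H$, some costs and discount factor give $N(\varepsilon,\delta)\ge\frac12(\mu_i/\lambda_i)^{H-1}$ whenever $\varepsilon\le\lambda_i^2/(32H^2)$.*

*Proof.* See Appendices II and III.

## IV. Performance

Theorem 1 needs both safety and heterogeneity.

**Proposition 1.**

*a) Without the safety requirement, $O(H\varepsilon^{-2}\log(H/\delta))$ patients suffice.*

*b) If $\lambda_i=1/2$ and all patients are known to share one unknown value of $x$, then $O(H^3\varepsilon^{-2}\log(H/(\varepsilon\delta)))$ patients suffice for a $\delta$-safe learner.*

*Proof.* See Appendix III.

The table gives the worst-case number of patients, over costs, discount factors and populations. It takes $\varepsilon=H^{-3}$, $\delta=1/4$, fixed $\lambda_i$ and $H\to\infty$.

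| | Without safety | With safety |
|---|---|---|
| $\lambda_i>1/2$ | at most $H^{7+o(1)}$ | at most $H^{7+o(1)}$ |
| $\lambda_i=1/2$ | at most $H^{7+o(1)}$ | $\exp\Theta(H^{1/4}\log H)$ |
| $\lambda_i<1/2$ | at most $H^{7+o(1)}$ | $(\mu_i/\lambda_i)^{H+O(\log H)}$ |

## V. Conclusions and Extensions

Under Assumption 1, the safety guarantee of [1] remains achievable with hidden differences between patients. At $\lambda_i=1/2$, however, no polynomial in $H$ and $1/\varepsilon$ bounds the number of patients it requires. The optimal worst-case exponent of $1/\varepsilon$ has order $H^{1/4}$.

Theorem 1 is asymptotic and uses an effective horizon of order $H^2$. We have not optimized its constants, and it makes no claim about the simulations in [1], where $H=20$. Our upper bounds assume a common, known $\lambda_i$. The lower bound extends to patient-specific $\lambda_i$, even with a common entry state (Remark 1). We leave a matching upper bound for that larger class open.

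## Appendix I: Preliminaries

Write $\lambda=\lambda_i$ and $\beta=1/\gamma-1$. Let $\psi_s$ be the probability that the intensive walk from $s$ reaches $H$ before $0$, and let $r=\psi_{H-1}$. The gambler's ruin formula gives
$$\frac1{\psi_1}=\sum_{l=0}^{H-1}\Big(\frac{1-\lambda}{\lambda}\Big)^l,\qquad K:=\frac1{1-r}=\sum_{l=0}^{H-1}\Big(\frac{\lambda}{1-\lambda}\Big)^l. \tag{1}$$

We use the following consequence of V. Markov's inequality [14]. If $\deg P\le d$ and $|P|\le2$ on an interval of length $\ell$ containing $x$, then
$$\frac{|P^{(k)}(x)|}{k!}\le\frac{2\,(2d^2/\ell)^k}{(k!)^2}. \tag{2}$$

Each $V_h(s,\cdot)$ is a rational function, so we may evaluate it at complex arguments.

**Lemma 1.** *Let $h<H$, $z\ne1$ and $\rho=z/(1-z)$. In each of the following cases, $V_h(s,\cdot)$ has no pole at $z$ and $|V_h(s,z)|\le3$:*

*a) $|z-x|\le u/500$ for some $x\in[0,1/2]$, where $u=1/2-x+1/H$;*

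*b) $\rho\neq0$ and $|\arg\rho|\le\pi/(2H)$;*

*c) $h=H-1$ and $\operatorname{Re}z<1$.*

*Proof.* For real $z\in[0,1)$, let $g_j$ be the expected discount factor over the passage from $H-j$ to $H-j-1$ under ordinary monitoring. First-step analysis gives
$$g_j=\frac{\gamma(1-z)}{1-\gamma zg_{j-1}},\qquad g_{-1}=1 .$$
Thus $k_j=1/g_j-1$ satisfies
$$k_j=\beta(1+\rho)+\rho\,\frac{k_{j-1}}{1+k_{j-1}},\qquad k_{-1}=0. \tag{3}$$

We first show that it suffices to have $\operatorname{Re}k_j\ge0$, and hence $|g_j|\le1$, for all $j<H-h$. Put $U=V_h-C_o/(1-\gamma)$. Then $|U(0)|\le1$, and
$$U(s)=g_{H-s}\cdots g_{H-h-1}\,U(h)\qquad(s>h).$$
For $1\le s\le h$, stopping the walk at $0$ or $h+1$ gives $U(s)=v_s+t_sU(h+1)$. Here $|v_s|\le1$ and $t_s\in[0,1)$ do not depend on $z$. If $h\ge1$, it follows that
$$|U(h)|=\frac{|v_h|}{|1-t_hg_{H-h-1}|}\le\frac{|v_h|}{1-t_h}\le1 .$$
The last inequality holds because $v_h/(1-t_h)$ is the value at $h$ of the all-intensive chain with top state $h$, minus $C_o/(1-\gamma)$. Therefore $|U|\le2$ and $|V_h|\le3$.

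In case a), we have $|\rho-x/(1-x)|\le5|z-x|\le u/100$. Since $x/(1-x)\le2x$, this gives $|\rho|\le e^{-u+2/H}$, so $\sum_{l<H}|\rho|^l\le15/u$. We prove by induction that
$$\operatorname{Re}k_j\ge0,\qquad |k_j|\le\beta|1+\rho|\sum_{l\le j}|\rho|^l .$$
The induction hypothesis implies that $w=k_{j-1}/(1+k_{j-1})$ has $\operatorname{Re}w\ge0$ and $|w|\le|k_{j-1}|$. This gives the modulus bound. It also gives
$$\operatorname{Re}(\rho w)\ge-\frac{u}{100}|w|\ge-0.15\,\beta|1+\rho| .$$
Since $\operatorname{Re}(1+\rho)\ge|1+\rho|/2$, equation (3) yields $\operatorname{Re}k_j\ge0$.

In case b), assume by symmetry that $\vartheta=\arg\rho\ge0$. If $\arg k\in[0,\pi/2]$, then $\arg(k/(1+k))\in[0,\arg k]$. Induction in (3) gives $\arg k_j\in[0,(j+1)\vartheta]\subseteq[0,\pi/2]$.

In case c), only $k_0=\beta/(1-z)$ is needed, and its real part is positive. ∎

## Appendix II: Lower Bounds

We first describe what a safe learner can observe. We then build two populations that look almost the same to it but have opposite optimal thresholds.

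### A. The Information Available

Give each patient a *record* $(s,w)$. Here $w$ is a sequence of independent Bernoulli$(x)$ letters, stopped at its $B$-th zero. The variable $B$ is independent of the type and the letters, with $\mathbb P(B=b)=(1-r)r^{b-1}$ for $b\ge1$. A word that ends in zero and has $a$ ones and $b$ zeros has probability
$$p_x(w)=(1-r)r^{b-1}x^a(1-x)^b .$$

**Lemma 2.** *Suppose $G_+$ has $h^\star=H-1$, while $G_-$ has $h^\star<H-1$ and margin at least $\varepsilon$. Let $\mathsf P_\pm$ be the laws of one record. Then*
$$N(\varepsilon,\delta)\ge\frac{\log(1/\delta)}{4\,\mathrm{KL}(\mathsf P_-\|\mathsf P_+)} .$$

*Proof.* While all thresholds are at least $H-1$, ordinary monitoring occurs only at $H$. A trajectory can then be simulated from its record without knowing $x$. At each ordinary step, read the next letter of $w$. After the $j$-th zero, draw an intensive walk from $H-1$. Condition it to reach $H$ before $0$ if $j<B$, and $0$ before $H$ if $j=B$. Draw all other intensive steps afresh. This produces the correct law.

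Let $E$ be the event that $\tilde h_k<H-1$ for some $k\le n+1$. It can be decided from $n$ records and independent randomness. Safety gives $\mathbb P_+(E)\le\delta$, and convergence after $n$ patients gives $\mathbb P_-(E)\ge1-\delta$. By data processing,
$$n\,\mathrm{KL}(\mathsf P_-\|\mathsf P_+)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta .\qquad∎$$

In the next two lemmas we use the parameters of Theorem 1 and take $H$ large. Thus $r=1-1/H$. Set
$$\kappa=10^{-4},\qquad W=\frac1{10\sqrt H},\qquad I=[\tfrac12-W,\tfrac12].$$

**Lemma 3.** *Let $\sigma$ be a signed measure on $I$ with $|\sigma|(I)\le1$ whose moments of orders $0,\dots,d$ vanish. Then*
$$\sum_w\frac{\big(\int p_x(w)\,d\sigma(x)\big)^2}{p_{1/2}(w)}\le6\cdot4^{-d}.$$

*Proof.* Write $\|v\|^2=\sum_w|v(w)|^2/p_{1/2}(w)$. On the circle $|z-1/2|=2W$,
$$2|z|^2+2r|1-z|^2=1+4|z-\tfrac12|^2-\frac{2|1-z|^2}{H}\le1-\frac1{5H}.$$
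Summing over words by length gives $\|p_z\|^2\le\frac{1-r}{r}\cdot5H\le6$.

Expand $p_z=\sum_kv_k(z-1/2)^k$. Parseval's identity on the circle gives $\|v_k\|\le\sqrt6\,(2W)^{-k}$. Only the terms with $k>d$ survive integration against $\sigma$. Hence $\|\int p_x\,d\sigma\|\le\sqrt6\sum_{k>d}2^{-k}=\sqrt6\,2^{-d}$. ∎

### B. The Cost of a Low Threshold

Whenever $\lambda\le1/2$, the function $s(2H+1-s)$ has drift at most $-1$ under either action. Consequently, from any state and under any threshold,
$$\mathbb ET\le2H^2,\qquad \mathbb E\gamma^T\ge1-2H^2(1-\gamma). \tag{4}$$

Let $f=V_0(H,\cdot)-V_{H-1}(H,\cdot)$. Let $e_d\le1$ be the error of its best uniform approximation on $I$ by a polynomial of degree at most $d$.

**Lemma 4.** *For every $d\ge0$, we have $e_d\ge c\exp(-CdH^{-1/4})$.*

*Proof. Step 1: there is a pole within $C/H$ of $1/2$.* Set $y_j=1/(g_0\cdots g_{j-1})$, viewed as a function of $\rho$. Then $V_0(H,z)=1/y_H(\rho)$. By (3),
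$$y_{j+1}-y_j=\rho(y_j-y_{j-1})+\beta(1+\rho)y_j,\qquad y_{-1}=y_0=1 .$$
Thus $y_H-1$ is a polynomial of degree at most $H$ with nonnegative coefficients. Moreover, $y_{j+1}-y_j$ dominates $\beta(1+\rho+\dots+\rho^j)$ coefficientwise, so $y_H'(1)\ge\beta(H^3-H)/6$. By (4), $y_H(1)\le2$.

The functions $\Phi_H(w)=y_H(1+w/H)$ therefore satisfy
$$|\Phi_H(w)|\le2e^{|w|},\qquad \Phi_H\ge1\text{ on }[-H,0],\qquad \Phi_H'(0)\ge\kappa/12 .$$
Suppose the smallest modulus of a zero of $\Phi_H$ tends to infinity along a subsequence. By the theorems of Montel and Hurwitz, a further subsequence converges locally uniformly to a zero-free entire function $\Phi$ of exponential type. Hadamard's theorem gives $\Phi(w)=\Phi(0)e^{aw}$, with $a=\Phi'(0)/\Phi(0)>0$. This contradicts $\Phi\ge1$ on the negative axis.

Hence there is an absolute constant $C_1$ such that, for all large $H$, the function $Q(z)=y_H(z/(1-z))$ has a zero $z_0$ with $|z_0-1/2|\le C_1/H$.

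*Step 2: the pole obstructs approximation.* Let $P$ attain $e_d$, so that $|P|\le2$ on $I$. Let $D$ be the closed disc about $1/2$ of radius $L=2C_1/H<W$. Summing the Taylor series with (2) gives, on $D$,
$$|P|\le2\exp\big(2d\sqrt{2L/W}\big)\le2\exp(CdH^{-1/4}).$$
On $D$ we also have $|Q|\le C$ by Step 1, and $|V_{H-1}(H,\cdot)|\le3$ by Lemma 1c).

Consider the holomorphic function
$$F=1-Q\cdot\big(P+V_{H-1}(H,\cdot)\big).$$
It satisfies $F(z_0)=1$ and $|F|\le C\exp(CdH^{-1/4})$ on $D$. On the radius $[1/2-L,1/2]$ it equals $Q\cdot(f-P)$, so there $|F|\le Ce_d$.

In the disc slit along this radius, the harmonic measure of the slit is at least some $\alpha\in(0,1)$ throughout $|z-1/2|\le L/2$. By scale invariance, $\alpha$ is an absolute constant. The two-constants theorem [15] gives
$$1=|F(z_0)|\le(Ce_d)^\alpha\big(C\exp(CdH^{-1/4})\big)^{1-\alpha}.$$
Rearranging proves the lemma. ∎

### C. The Hard Populations

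Suppose $\lambda\le1/2$, $C_o=0$, $C_c=1$ and $C_i=b(1-\gamma)$ with $b\in(0,1)$. Then $V_h=1-(1-\gamma)R_h$, where $R_h$ is the discounted reward that pays $1$ for each ordinary step and $1-b$ for each intensive step.

For $x=0$ and $1\le h\le H-1$, we claim that
$$R_h(s,0)-R_{h-1}(s,0)=\varphi_h(s)\big[(1-\gamma)R'+D'R_h(1,0)-1\big]. \tag{5}$$
Here $R'$ and $D'$ are the reward and the value of $\mathbb E\gamma^T$ from state $h-1$ under threshold $h-1$. The factor $\varphi_h(s)>0$ is the expected discount at the first visit to $h$, counted as zero if there is no visit. In particular, $\varphi_h(H)=\gamma^{H-h}$.

To see (5), note that the two policies agree until $h$ is visited. From $h$, threshold $h-1$ earns $1+\gamma R'$. Under threshold $h$, the passage from $h$ to $1$ is a shifted copy of the trajectory defining $R'$ and $D'$. That policy therefore earns $R'+D'R_h(1,0)$.

**Lemma 5.** *With the parameters of Theorem 1, define for $1\le h\le H-1$*
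$$\Delta_h=R_{h-1}(1,\tfrac12)-R_h(1,\tfrac12),\qquad \Delta'_h=R_h(H,0)-R_{h-1}(H,0).$$
*Then $|\Delta_h-1|<0.01$ and $|\Delta'_h/h-1|<0.01$.*

*Proof.* For $x=1/2$, the trajectory law does not depend on the threshold. So $\Delta_h$ is half the discounted number of visits to $h$ from $1$. The killed transition matrix is symmetric, so this equals half the discounted number of visits to $1$ from $h$. That quantity is $\mathbb E_h\gamma^{T-1}$, which lies in $[1-2\kappa,1]$ by (4).

Now take type $(1,0)$ under threshold $h$. Deleting the ordinary steps leaves a symmetric walk with top state $h$, so the expected number of intensive steps is $2h$. Intensive steps have mean zero and the total displacement is $-1$, so the expected number of ordinary steps is $1$. The undiscounted reward is thus $h+1$.

By the Markov property and (4), discounting removes at most
$$(1-\gamma)\,\mathbb E\sum_{t<T}(T-t)\le(1-\gamma)(2h+1)\,2H^2\le6\kappa h .$$
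Also $0\le(1-\gamma)R'\le2\kappa$, and both $D'$ and $\gamma^{H-h}$ lie in $[1-2\kappa,1]$. Equation (5) gives $|\Delta'_h/h-1|\le12\kappa$. ∎

**Proof of Theorem 1.** Fix $d$. By the duality between best approximation and moment matching [9], [10], there are two probability measures on $I$ that have equal moments through order $d$ and whose integrals of $f$ differ by $2e_d$. Average each with the point mass at $1/2$. The resulting measures $\nu_\pm$ have equal moments through order $d$, and
$$\nu_\pm(\{\tfrac12\})\ge\tfrac12,\qquad |\nu_+-\nu_-|(I)\le1,\qquad \int f\,d(\nu_+-\nu_-)=e_d .$$

Write $\langle\cdot\rangle$ for a point mass and let $\tau=(1-\gamma)/100$. Define
$$G_\pm=\frac1Z\Big(\langle(1,\tfrac12)\rangle+\frac\theta H\,\langle(H,0)\rangle+\tau\,\langle H\rangle\otimes\nu_\pm\Big),$$
where $Z\le3$ is the normalizing constant and $\theta\in[1.9,2.1]$ is chosen below.

Measure costs in units of $(1-\gamma)/Z$. The first two components contribute
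$$S(h)=\sum_{l=1}^h\big(\Delta_l-\theta\Delta'_l/H\big)$$
to $J(h)-J(0)$. The third changes any difference between thresholds by at most $0.01$.

By Lemma 5, $S(H-1)>0.01$ at $\theta=1.9$, and $S(H-1)<-0.01$ at $\theta=2.1$. We can therefore choose $\theta$ so that thresholds $0$ and $H-1$ tie under $(G_++G_-)/2$. In the original units,
$$J_{G_\pm}(0)-J_{G_\pm}(H-1)=\pm\frac{\tau e_d}{2Z}.$$

Next we exclude the intermediate thresholds. The $l$-th summand of $S$ is within $0.15$ of $1-2l/H$. For $1\le h\le H/2$,
$$S(h)\ge h\Big(0.85-\frac{h+1}H\Big)\ge0.3 .$$
For $H/2<h\le H-2$,
$$S(h)-S(H-1)\ge(H-1-h)\Big(\frac{H+h}H-1.15\Big)\ge0.3 .$$
Under either population, each intermediate threshold is thus worse than one of the two endpoints by at least $0.29(1-\gamma)/Z\ge\tau$.

It follows that $G_+$ has $h^\star=H-1$ and $G_-$ has $h^\star=0$. By Lemma 4, both margins are at least
$$\tau e_d/6\ \ge\ c_2H^{-2}\exp(-C_2dH^{-1/4}) \tag{6}$$
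for absolute constants $c_2,C_2>0$.

The record laws differ only at entry state $H$, where $\mathsf P_+(H,w)\ge\frac{\tau}{2Z}p_{1/2}(w)$. Bounding KL by the chi-square divergence and applying Lemma 3 gives
$$\mathrm{KL}(\mathsf P_-\|\mathsf P_+)\le\frac{2\tau}Z\cdot6\cdot4^{-d}\le4^{-d}.$$

Finally, take $d=\lfloor H^{1/4}\log(1/\varepsilon)/(4C_2)\rfloor$. For large $H$ and $\varepsilon\le H^{-3}$ we have $c_2H^{-2}\ge\varepsilon^{3/4}$, so (6) is at least $\varepsilon$. Lemma 2 gives
$$N(\varepsilon,\delta)\ge4^{d-1}\log(1/\delta)\ge\varepsilon^{-cH^{1/4}}\log(1/\delta).$$
Only the populations $G_\pm$ were used. ∎

**Remark 1.** The same proof covers three variations.

- *Common entry state.* If $\lambda_i$ may vary between patients, replace the atom $(1,1/2)$ by an atom of weight $2$ whose patients enter at $H$ and have both upward probabilities zero. Its contribution in place of $\Delta_h$ is $\gamma^{H-h}\in[1-2\kappa,1]$. Let the record reveal these patients. Then every patient enters at $H$.
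- *Epochs.* The simulation in Lemma 2 also works when stays overlap and thresholds change during a stay, as in [1]. In that case $n$ counts enrolled patients.
- *Positive probabilities.* The inequalities in Lemma 5 are strict, so the atom at $x=0$ can be moved to a small positive value.

**Proof of the lower bound in Theorem 3.** Take $C_o=0$, $C_c=1$, $b=\lambda/4$ and $\gamma=1-\lambda/(8H^2)$. Let $G_+=\langle(1,0)\rangle$ and $G_-=\langle(1,\lambda)\rangle$.

By (4), $D'\ge1-\lambda/4$. An initial upward step from state $1$ is followed by at least two more steps, so $R_h(1,0)\ge(1-\lambda/4)(1+3\lambda/2)$ for $h\ge1$. The bracket in (5) is therefore at least
$$(1-\lambda/2)(1+3\lambda/2)-1>0 .$$
Hence $G_+$ has $h^\star=H-1$.

Under $G_-$, intensive monitoring only adds cost. So $h^\star=0$, with margin at least $C_i=\lambda^2/(32H^2)$.

At thresholds of at least $H-1$, the two populations generate identical observations until some patient reaches $H$. With $E$ as in Lemma 2, coupling gives
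$$1-\delta\le\mathbb P_-(E)\le\mathbb P_+(E)+n\psi_1\le\delta+n\psi_1 .$$
Thus $n\ge1/(2\psi_1)$, and (1) completes the proof. ∎

## Appendix III: Upper Bounds

We approximate the value functions by polynomials, estimate those polynomials, and then analyze Algorithm 1. Let $0<\eta\le1/4$. For $\lambda\ge1/2$, write $A=1+H(\lambda-1/2)$.

**Lemma 6.** *For all $h<H$ and all $s$, there is a real polynomial $P_{h,s}$ within $\eta$ of $V_h(s,\cdot)$ on $[0,\lambda]$. Its degree is at most $d=\lceil a^{-1}\log(6/(a\eta))\rceil$, where*
$$a=\frac{1-\lambda}{1000\sqrt{AH}}\quad\text{if }\lambda\ge\tfrac12,\qquad a=\frac{1/2-\lambda}{1500}\quad\text{if }\lambda<\tfrac12 .$$

*Proof.* Consider the ellipse of points $z=\frac\lambda2(1+\cos\zeta)$ with $|\operatorname{Im}\zeta|<a$. Bernstein's theorem [16, Theorem 8.2] shows that a function holomorphic and bounded by $3$ there has a degree-$d$ approximation on $[0,\lambda]$ with error at most $6e^{-ad}/a$. So it suffices to show that Lemma 1 applies throughout the ellipse.

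With $x=\frac\lambda2(1+\cos\operatorname{Re}\zeta)\in[0,\lambda]$, expanding the cosine gives
$$|z-x|\le2a\sqrt{\lambda-x}+a^2 .$$
If $\lambda<1/2$, this is at most $3a\le u/500$, and Lemma 1a) applies.

Now let $\lambda\ge1/2$ and put $c_0=(1-\lambda)/1000$.

- If $x\le1/2$, then $\lambda-x\le Au$ and $u\ge1/H$. Hence $|z-x|\le3c_0u\le u/500$, and Lemma 1a) applies.
- If $x>1/2$, then $\lambda-x\le A/H$, so $|z-x|\le3c_0/H$. Both $z/x$ and $(1-z)/(1-x)$ are within $0.003/H$ of $1$, and Lemma 1b) applies. ∎

**Lemma 7.** *One trajectory at threshold $H-1$ yields statistics $Y_0,\dots,Y_{H-1}$ with $|\mathbb EY_h-J_G(h)|\le\eta$ and $\mathbb EY_h^2\le M(\eta)$ for every $G$. One may take*
$$M(\eta)=4H(H/\eta)^{C\chi}\quad\text{if }\lambda\ge\tfrac12,\ H\ge34,\qquad M(\eta)=\psi_1^{-1}\eta^{-C'}\quad\text{if }\lambda<\tfrac12,$$
*where $C'$ depends only on $\lambda$.*

*Proof.* Let $m=\lceil dK^{3/4}\rceil\ge d$. Let $\mathcal E$ be the event that the patient reaches $H$ and returns there after each of the first $m$ departures. Given the type, this event has probability $\psi_sr^m$ and is independent of the Bernoulli$(x)$ outcomes $\xi_1,\xi_2,\dots$ that drive the ordinary steps. On $\mathcal E$, the first $m$ outcomes are observed.

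Let $\hat P$ be the unique symmetric multi-affine polynomial in $m$ variables with $\hat P(z,\dots,z)=P_{h,s}(z)$. Define
$$Y_h=\frac{\mathbf 1_{\mathcal E}}{\psi_sr^m}\,\hat P(\xi_1,\dots,\xi_m).$$
Its conditional mean is $P_{h,s}(x)$, which proves the bias bound.

By uniqueness of $\hat P$,
$$\hat P(\xi)=\sum_{k=0}^d\frac{P_{h,s}^{(k)}(x)}{k!}\binom mk^{-1}\sum_{|\mathcal I|=k}\ \prod_{l\in\mathcal I}(\xi_l-x).$$
The products are orthogonal and have second moments at most $4^{-k}$. Apply (2) and the bound $\binom mk\ge m^k/(e^kk!)$. With $y=(ed^4/(\lambda^2m))^{1/3}$, we obtain
$$\mathbb E\hat P(\xi)^2\le4\sum_k\Big(\frac{y^k}{k!}\Big)^3\le4e^{3y},\qquad\text{so}\qquad \mathbb EY_h^2\le\frac{4e^{3y}}{\psi_1r^m}. \tag{7}$$

Suppose $\lambda\ge1/2$ and $H\ge34$. Then $\psi_1\ge1/H$ and $r^{-m}\le e^{2m/K}$, so (7) is at most $4H\exp(CdK^{-1/4})$. Lemma 6 gives
$$d\le C\sqrt{AH}\,(1-\lambda)^{-2}\log(H/\eta).$$
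Apply the arithmetic–geometric mean inequality to (1). Since $(H-1)/2\ge8+H/4$ and $\log\frac\lambda{1-\lambda}\ge4(\lambda-\frac12)$,
$$K\ge H\Big(\frac\lambda{1-\lambda}\Big)^{(H-1)/2}\ge2^{-8}H(1-\lambda)^{-8}e^{A-1}.$$
Therefore
$$dK^{-1/4}\le CH^{1/4}\sqrt A\,e^{-A/4}\log(H/\eta)\le C\chi\log(H/\eta).$$

For fixed $\lambda<1/2$, we have $r\ge\lambda$ and $K\le(1-\lambda)/(1-2\lambda)$. So $d$, $m$ and $y$ are all $O_\lambda(\log(1/\eta))$, and (7) gives the claim. ∎

**Proof of Theorem 2 and of the upper bound in Theorem 3.** For independent, identically distributed variables of variance at most $M$, the median of means of $\lceil CM\eta^{-2}\log(1/\delta')\rceil$ samples is within $\eta$ of the mean with probability at least $1-\delta'$ [17].

In phase $j$, use Lemma 7 with $\eta=2^{-j-1}$, and take
$$n_j=\Big\lceil CM(\eta)\,\eta^{-2}\log\frac{Hj(j+1)}\delta\Big\rceil .$$
By a union bound, with probability at least $1-\delta$ we have $|\hat J(h)-J_G(h)|\le2^{-j}$ for every threshold in every phase.

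On this event, the algorithm can commit only to $h^\star$. Until it commits, it uses $H-1\ge h^\star$. It is therefore $\delta$-safe.

If the margin is at least $\varepsilon$, then on the same event it commits by the first phase with $2^{2-j}<\varepsilon$. In that phase $\eta\ge\varepsilon/16$. Summing the phase lengths gives
$$N(\varepsilon,\delta)\le C\,M(\varepsilon/16)\,\varepsilon^{-2}\log\frac H{\varepsilon\delta}.$$
Lemma 7 and (1) now give both bounds. ∎

**Proof of Proposition 1.** For a), serve $\lceil2\varepsilon^{-2}\log(2H/\delta)\rceil$ patients at each threshold $h<H$, and keep the threshold with the lowest average cost. By Hoeffding's inequality, all averages have error below $\varepsilon/2$ with probability at least $1-\delta$.

For b), Lemma 1a) and Cauchy's estimate show that $V_h(s,\cdot)$ is $1500H$-Lipschitz on $[0,1/2]$. At threshold $H-1$, the statistic $\mathbf 1\{\text{the patient reaches }H\}\,\xi_1/\psi_s$ has mean $x$ and second moment at most $H$. Its median of means, clipped to $[0,1/2]$, gives $|\hat x-x|\le\eta/(1500H)$ with probability at least $1-\delta'$, using $O(H^3\eta^{-2}\log(1/\delta'))$ patients.

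Let $\hat J(h)$ be the average of $V_h(s,\hat x)$ over the observed entry states. By the Lipschitz bound and Hoeffding's inequality, its error is at most $2\eta$ with probability at least $1-2\delta'$. Use these estimates in Algorithm 1, with $\delta'=\delta/(2Hj(j+1))$. The preceding proof then gives the stated bound. ∎
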